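\documentclass[letterpaper,11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tend}{t_{\mathrm{end}}}
\newcommand{\Avg}{\operatorname{Avg}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{The Communication Cost of Distributed Big-Data Optimization
over Time-Varying Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ agents that minimize the average of their smooth costs plus a
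convex regularizer. At each iteration an agent broadcasts one block, without
knowing who will hear it, over an arbitrarily changing strongly connected
digraph. We ask how many bits per coordinate each agent needs when the number
of blocks is very large. For strongly convex problems of bounded condition
number and relative accuracy $\eps$, the answer is
$\Theta\big(\log(1/\eps)\,\log\min\{N,1/\eps\}\big)$.
The lower bound holds for every protocol, in every dimension, and already on
undirected rings. Hence no method converges linearly at a rate per bit that is
independent of $N$. For nonconvex problems, a constant number of bits per
coordinate for each centralized gradient step suffices, whatever $N$ is.
Behind both results is a sharp law for consensus: the optimal time per block
for summing the vectors of $k$ agents is $\Theta(\log k)$. The upper bounds are
of capacity type. They use messages of length polynomial in $N$ and a number of
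blocks exponential in $N$.
\end{abstract}

\section{Introduction}
In a big-data problem the decision vector does not fit in one message, so it
has to cross the network block by block. Notarnicola, Sun, Scutari and
Notarstefano \cite{source} designed \textsc{Block-SONATA} for this situation.
It broadcasts one of $B$ blocks per iteration, and it converges on nonconvex
problems over digraphs that may vary in time. Their experiments measure
communication by the normalized completion time $\tend/B$ and show that it
decreases as $B$ grows.

This raises two questions. (i) \emph{How small can the normalized completion
time become, over all algorithms, when $B$ is very large?} (ii) \emph{Does a
price for the variation of the network remain in this limit?} We answer both up
to constant factors, for summation and for well-conditioned optimization.

\subsection{Related Works}
Three lines of research bear on these questions.

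\noindent\textbf{Consensus-based optimization.}
Push-sum and gradient tracking methods converge on time-varying networks
\cite{NO,NEXT,NOS,SONATA}, with worst-case guarantees on digraphs that are
exponential in $N$. On undirected time-varying networks, optimal gossip methods
exchange $\Theta(\chi\sqrt\kappa\log(1/\eps))$ full vectors \cite{Kovalev}.
Here $\kappa$ and $\chi$ are the condition numbers of the problem and of the
network, and $\chi$ is of order $N^2$ on rings. The lower bound of
\cite{Kovalev} counts rounds of gossip methods. It does not limit the number of
bits used by a general protocol.

\noindent\textbf{Communication complexity on fixed networks.}
The bit complexity of convex optimization is studied in \cite{TL,KA}, where it
is proportional to the dimension and to $\log(1/\eps)$ for well-conditioned
problems. Cut-set bounds for averaging are given in \cite{ASD,SuEG}, and
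\cite{SuEG} finds an additional factor $\log N$ for the restricted class of
weighted-sum protocols. Recent work uses cuts and tree packings to bound the
rate of summation \cite{ZhouSun} and the time complexity of stochastic
optimization \cite{Tyurin}. These constructions need a fixed topology.

\noindent\textbf{Dynamic networks.}
Our communication model is the directed version of that in \cite{KLO}. With long
messages, network coding disseminates $B$ blocks in $O(B+N)$ iterations
\cite{Haeupler,HK}, which deterministic forwarding cannot do in general
\cite{Dutta}. Summing $N$ vectors by disseminating all of them takes $O(N)$
iterations per block, whereas cut-set arguments give only $\Omega(1)$. A
logarithmic lower bound for a single aggregate is known for address-oblivious
gossip \cite{CP}. That bound counts messages of any size, so it does not survive
amortization over blocks.

\subsection{Major Contributions}
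We obtain the following results in the big-data regime.
\begin{enumerate}
\item Summing the vectors of $k\ge2$ agents takes $\Theta(\log k)$ iterations per
block, independently of the size of the network (Theorems~\ref{thm:sum} and
\ref{thm:lower}). On a fixed digraph the answer is $\Theta(1)$. Thus
unpredictable links make consensus slower by exactly the order $\log N$,
although they do not change the order of the time needed for dissemination.
\item Strongly convex optimization with bounded condition number costs
$\Theta(\log(1/\eps)\log\min\{N,1/\eps\})$ bits per coordinate
(Corollary~\ref{cor:law}).
\item The nonconvex composite problem of \cite{source} can be solved at the rate
of the centralized proximal gradient method with $O(1)$ bits per coordinate per
step. The constant does not depend on $N$ or on the accuracy
(Theorem~\ref{thm:opt}).
\end{enumerate}

The analysis has two main new ingredients. The first is an entropy recursion on
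a randomly reordered ring, which adds a fixed amount of information at each of
$\log k$ scales. The second is that, in any mixture of rooted trees, $k$ sources
can be drained into $k/2$ suitably chosen sinks with constant congestion.

Several tools are borrowed. The proof of the second fact adapts a counting
argument of Lov\'asz \cite{Lovasz}. The block selection rule combines
back-pressure \cite{TE,AL} with a minimax step in the manner of Blackwell
\cite{Blackwell}. Sums are compressed by linear hashing, as in \cite{KM}. The
dyadic reference points of our tracker come from nested and tree-based variance
reduction \cite{ZXG,AFKT}. The symmetry step of the lower bound resembles
converse arguments for channels with delayed state information \cite{MAT}.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:sum} builds the
summation and averaging routines, and Section~\ref{sec:alg} uses them for
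optimization. Section~\ref{sec:lower} gives the lower bounds. All proofs are in
the Appendix.

\section{Big-Data Set-up and Communication Cost}\label{sec:setup}
The agents form the set $V=\{1,\dots,N\}$, with $N\ge3$. They solve
\begin{equation}\label{eq:problem}
\min_{x\in\KK}\ U(x)\triangleq F(x)+r(x),\qquad
F\triangleq\frac1N\sum_{i=1}^N f_i,\qquad
r(x)\triangleq\sum_{\ell=1}^B r_\ell(x_\ell),
\end{equation}
where $x_\ell\in\R^d$ and $\KK=\KK_1\times\dots\times\KK_B$. The total dimension
is $m\triangleq dB$. Up to the normalization by $N$, this is the problem of
\cite{source}. We write $\log$ for the logarithm in base two. Constants hidden in
$O$, $\Omega$ and $\Theta$ are absolute unless we say otherwise.

\begin{assumption}[On the problem]\label{ass:problem}
Each $\KK_\ell$ is nonempty, closed and convex, each $r_\ell:\R^d\to\R$ is
convex, and each $\nabla f_i$ is $L$-Lipschitz on $\KK$. With
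$U^*\triangleq\inf_\KK U$, a point $x^0\in\KK$ and a number $\Lambda>0$ satisfy
\[
U(x^0)-U^*\le\Lambda,\qquad \|\nabla f_i(x^0)\|^2\le L\Lambda\quad(i\in V).
\]
\end{assumption}

We call the problem \emph{strongly convex} if $F$ is also $\mu$-strongly convex
on $\KK$, with $0<\mu\le L$, and we then put $\kappa\triangleq L/\mu$. Only agent
$i$ knows $f_i$. All other data are public.

\smallskip\noindent\emph{On the network:}
At iteration $t$ each agent chooses a string of $b$ bits, which is delivered to
its out-neighbors in a digraph $\GG^t$ on $V$. An idle agent sends zeros.

\begin{assumption}\label{ass:graph}
Each $\GG^t$ is strongly connected. The sequence $\{\GG^t\}_{t\ge0}$ is otherwise
arbitrary. It is fixed in advance and is not disclosed to the agents.
\end{assumption}

A \emph{protocol} lets each message be any function of the sender's index, its
data, the messages it received earlier, and random bits shared by all agents.
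Local computation is unrestricted. Each agent eventually commits to an output,
and $\tend$ is the number of iterations until all have done so. The \emph{cost}
of a protocol is
\[
\frac bm\,\sup\E[\tend]\qquad\text{bits per coordinate},
\]
where the supremum is over the admissible data and graph sequences. If a message
has the size of one block, the cost is the expected value of $\tend/B$ times the
number of bits per entry.

\smallskip\noindent\emph{On the accuracy:}
Let $J(x)$ be the distance from the origin to
$\nabla F(x)+\partial(r+\iota_\KK)(x)$, where $\iota_\KK$ is the indicator
function of $\KK$. For $\eps\in(0,1/2]$, the output $\hat x$ of every agent must
satisfy
\begin{align}
\E\,J(\hat x)^2&\le\eps L\Lambda&&\text{in the nonconvex case},\label{eq:nc}\\
\E\,U(\hat x)-U^*&\le\eps\Lambda&&\text{in the strongly convex case}.\label{eq:sc}
\end{align}

The next condition is used for the upper bounds only.

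\begin{assumption}[Big-data regime]\label{ass:big}
$b\ge2N^3$ and $m\ge bN^84^N$.
\end{assumption}

\section{Block-wise Summation and Averaging}\label{sec:sum}
We first compute exact sums. We then use them to approximate the average of real
vectors.

\subsection{Block-wise Summation}
Let $\Gamma$ be a finite abelian group with $|\Gamma|\le2^{\lfloor b/2\rfloor}$.
In the \emph{summation task}, each agent in a known set of $k$ agents has a
vector in $\Gamma^B$. Every agent must output the sum of these vectors, without
error.

\smallskip\noindent\emph{On common knowledge:}
Each message has a header. It contains the index of the sender and all edges of
the previous $N-1$ graphs that the sender knows. This takes at most $N^3\le b/2$
bits. An edge of $\GG^t$ is known to its head after iteration $t$. By strong
connectivity, at least one more agent learns it at each later iteration until
all know it. Thus all agents know $\GG^t$ before iteration $t+N$. We divide time
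into $N$ \emph{lanes} according to $t\bmod N$. Within a lane, the graph of the
previous iteration is known to everybody.

\smallskip\noindent\emph{On partial sums:}
Agent $1$ is the \emph{root}. Each block has a publicly known set of
\emph{holders} in $V\setminus\{1\}$. The holders and the root store elements of
$\Gamma$ that add up to the required sum for that block. Suppose that holder $i$
broadcasts its element and $j$ hears it. The agents may later declare a
\emph{transfer}: $i$ erases the element and ceases to be a holder, while $j$ adds
it to its own element (zero if it has none) and becomes a holder, unless $j=1$.
When transfers are simultaneous, erasures precede additions.

The aim is to halve the number of holders of a block at constant cost. The next
result says that suitable meeting points exist. For $P\in\R_+^{N\times N}$ and
$X\subseteq V$, write $P(X)\triangleq\sum_{i\in X,\,j\notin X}P_{ij}$.

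\begin{proposition}\label{prop:sinks}
Suppose that $P(X)\ge1$ for every nonempty $X\subseteq V\setminus\{1\}$. For
every nonempty $S\subseteq V\setminus\{1\}$ there is a set
$R\subseteq V\setminus\{1\}$, with $|R|\le|S|/2$, such that
\begin{equation}\label{eq:sinks}
\sum_{v\in S}Q_v\le64\sum_{i,j}P_{ij}\,(Q_i-Q_j)_+
\end{equation}
for every $Q\in\R_+^N$ that vanishes on $R\cup\{1\}$.
\end{proposition}

The right set $R$ depends on the future graphs. We therefore keep blocks on
their way to every candidate in
\[
\mathcal R_S\triangleq\{R\subseteq V\setminus\{1\}:|R|\le|S|/2\}.
\]
A block receives a label $(a,R)$, where $a$ is a lane and $R\in\mathcal R_S$. For
$i\notin R\cup\{1\}$, let $Q^{a,R}_i$ be the number of blocks with label $(a,R)$
of which $i$ is a holder. Put $Q^{a,R}_i=0$ on $R\cup\{1\}$. For a spanning tree
$\mathcal T$ directed toward the root, with parent map $p$, define
\[
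D^a(R,\mathcal T)\triangleq\sum_{i\ne1}\big(Q^{a,R}_i-Q^{a,R}_{p(i)}\big)_+ .
\]
A fixed public rule extracts such a tree $\mathcal T^t$ from $\GG^t$.

\medskip\hrule\smallskip
\noindent\textbf{Halving Stage for a holder set $S$}
\smallskip\hrule\smallskip
\noindent The pool consists of all blocks whose holder set is $S$. No block has a
label at the start. At an iteration $t$ of lane $a$:
\begin{enumerate}
\item \emph{Admission.} For each $R\in\mathcal R_S$ in turn, while
$\sum_{v\in S}Q^{a,R}_v<128N^2$, remove the first block from the pool and label
it $(a,R)$. If a block is needed and the pool is empty, go to the Clean-up.
\item \emph{Selection.} Draw $R$, with the shared random bits, from a distribution
$\pi$ that maximizes $\min_{\mathcal T}\E_{R\sim\pi}D^a(R,\mathcal T)$.
\item \emph{Broadcast.} Each $i$ with $Q^{a,R}_i>0$ sends its element of the first
block with label $(a,R)$ that it holds.
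\item \emph{Transfer} (carried out once $\GG^t$ is known). Transfer the element
sent by $i$ to its parent $p(i)$ in $\mathcal T^t$ whenever
$Q^{a,R}_i>Q^{a,R}_{p(i)}$.
\end{enumerate}
\noindent\emph{Clean-up.} Wait $N$ iterations. Call a block with label $(a,R)$
unfinished if it has a holder outside $R$. Flood the elements of all unfinished
blocks, one at a time, and transfer them to the root.
\smallskip\hrule\medskip

The full protocol runs this stage for all nonempty sets $S$, in order of
decreasing size. The root then has the sum, and disseminates it by the random
linear coding of \cite{Haeupler}. Every decision is a function of public
information, with ties broken by a fixed rule. In particular, all agents know
which block each message refers to, and they agree on when the protocol ends.

\begin{theorem}\label{thm:sum}
Let Assumption~\ref{ass:graph} hold and let $b\ge2N^3$. The protocol solves the
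summation task with
\[
\E[\tend]\le133\,B\log(2k)+O(N^84^N).
\]
\end{theorem}

\subsection{Averaging to a Given Accuracy}
The leading term in Theorem~\ref{thm:sum} depends on $k$ and not on $N$. A coarse
average is therefore cheap, because a small sample of agents is enough.

Let agent $i$ have $v_i\in\R^m$, with $\|v_i\|\le\rho$ for a public number $\rho$,
and let $\eta\in(0,1/2]$. The routine $\Avg(\{v_i\};\rho,\eta)$ returns zero if
$\rho=0$. Otherwise it proceeds as follows.
\begin{enumerate}
\item Agent $i$ rounds $v_i$ to a nearest point $\tilde v_i$ of the lattice
$(\eta\rho/\sqrt m)\Z^m$. Thus $\|\tilde v_i-v_i\|\le\eta\rho/2$.
\item Let $k=\min\{N,\lceil4/\eta^2\rceil\}$. If $k=N$, the sample consists of all
agents. Otherwise it consists of $k$ agents drawn independently and uniformly
with the shared random bits.
\item All agents compute the exact mean $\hat v$ of the $\tilde v_i$ over the
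sample.
\end{enumerate}

\begin{proposition}\label{prop:avg}
We have $\E\|\hat v-\frac1N\sum_iv_i\|^2\le\eta^2\rho^2$. Under
Assumptions~\ref{ass:graph} and \ref{ass:big}, the routine can be implemented at
cost $O\big(\log(1/\eta)\log\min\{N,1/\eta\}\big)$.
\end{proposition}

\section{Dyadic Gradient Tracking Algorithm}\label{sec:alg}
\subsection{Algorithm Description}
All agents keep the same iterate $x^n$ and the same estimate $y^n$ of
$\nabla F(x^n)$. The index $n$ counts optimization steps, each of which takes many
communication iterations.

\noindent\textbf{Optimization step.}
We use the linearized surrogate of \cite{source}. Its minimization separates over
the blocks.

\noindent\textbf{Tracking step.}
Usual gradient tracking corrects $y^{n-1}$ by the latest change of the gradients.
With coarse averages the errors would accumulate. We instead correct an older
estimate, and use an accuracy that improves with its age. For $n\ge1$, let $s(n)$
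be the largest power of two dividing $n$, and put $n^-\triangleq n-s(n)$. Most
corrections are then coarse, and accurate ones are rare.

\medskip\hrule\smallskip
\noindent\textbf{Dyadic Gradient Tracking} (one run of length $K$)
\smallskip\hrule\smallskip
\noindent Input: $x^0\in\KK$, $y^0\in\R^m$ and $\theta\in(0,1]$. Put
$\eta_s\triangleq\theta^s/(3s^2)$. For $n=0,\dots,K-1$ compute
\begin{align}
y^n&=y^{n^-}+\Avg\Big(\{\nabla f_i(x^n)-\nabla f_i(x^{n^-})\};\,
L\|x^n-x^{n^-}\|,\ \eta_{s(n)}\Big)\quad\text{if }n\ge1,\label{eq:track}\\
x^{n+1}&=\argmin_{x\in\KK}\ (y^n)^\top x+L\|x-x^n\|^2+r(x).\label{eq:prox}
\end{align}
\hrule\medskip

We take $\theta=1$ in the nonconvex case and $\theta=1-1/(3\kappa)$ in the
strongly convex case. The vector $y^0$ comes from one more call to $\Avg$. For
strongly convex problems with $\eps<1/(\kappa N)$ the algorithm is restarted
periodically. The remaining parameters are given in the proof.

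\subsection{Algorithm Complexity}
\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{ass:problem}, \ref{ass:graph} and \ref{ass:big} hold, and let
$\eps\in(0,1/2]$.
\begin{itemize}
\item[(i)] \emph{Nonconvex problems:} accuracy \eqref{eq:nc} is attained at cost
$O(1/\eps)$.
\item[(ii)] \emph{Strongly convex problems:} accuracy \eqref{eq:sc} is attained at
cost
\[
O\Big(\log\frac1\eps\,\Big(\kappa+\log\min\Big\{N,\frac1\eps\Big\}\Big)\Big).
\]
\end{itemize}
\end{theorem}

The standard bound for the centralized proximal gradient method is $O(1/\eps)$
steps for \eqref{eq:nc}. So (i) spends a constant number of bits per coordinate
on each such step. Unlike \cite{source}, we do not need the gradients or
subgradients to be bounded on $\KK$. In (ii) the network term is added to the
condition number and does not multiply it.

\section{Worst-Case Study: Randomly Reordered Rings}\label{sec:lower}
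The logarithms in Theorems~\ref{thm:sum} and \ref{thm:opt}(ii) cannot be removed.

\begin{theorem}\label{thm:lower}
The following bounds hold for all $b$, $B$ and $m$, and for every protocol. They
hold even if every $\GG^t$ is an undirected ring and all agents are told $\GG^t$
at the end of iteration $t$.
\begin{itemize}
\item[(i)] The summation task requires
\[
\sup\E[\tend]\ge\frac{\log|\Gamma|}{32\,b}\,B\,\big\lfloor\log\min\{k,N-1\}\big\rfloor .
\]
\item[(ii)] For $\eps\le2^{-16}$, accuracy \eqref{eq:sc} requires cost
$\Omega\big(\log(1/\eps)\log\min\{N,1/\eps\}\big)$. This holds already for
unconstrained quadratic problems with $\kappa=1$ and $r=0$.
\end{itemize}
\end{theorem}

The hard rings arrange the agents in nested arcs. At each iteration the two halves
of every arc are swapped at random. The halves must exchange information to form
their sum, but an agent at the end of a half does not know whether it is speaking
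to the other half or to the outside. Part of the exchange therefore leaks out. We
show that these leaks add up over the levels, however they are coded.

\begin{corollary}\label{cor:law}
Under Assumptions~\ref{ass:problem}, \ref{ass:graph} and \ref{ass:big}, and for
$\eps\le2^{-16}$, the optimal cost of strongly convex optimization is
\[
\Theta\Big(\log\frac1\eps\,\log\min\Big\{N,\frac1\eps\Big\}\Big),
\]
with constants that depend only on $\kappa$.
\end{corollary}

Equivalently, a large budget of $C$ bits per coordinate buys the accuracy
\[
\eps=\exp\big(-\Theta(\max\{\sqrt C,\ C/\log N\})\big).
\]
The optimal error decays like a stretched exponential until it is polynomially
small in $N$. Only then does it decay geometrically.

\begin{remark}[Fixed digraphs]
On a fixed digraph, pipelining along two spanning trees solves the summation task
in $2B+O(N)$ iterations. The proof of Proposition~\ref{prop:avg} then gives cost
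$O(\log(1/\eps))$ for the quadratic problems of Theorem~\ref{thm:lower}(ii). The
second logarithm in Corollary~\ref{cor:law} is thus due to time variation alone.
\end{remark}

\begin{remark}[$T$-strong connectivity]
Suppose only that the union of any $T$ consecutive graphs is strongly connected.
Then all upper and lower bounds are multiplied by $T$. For the upper bounds, repeat
each message $T$ times. For the lower bounds, precede each ring by $T-1$ graphs
without edges.
\end{remark}

\section{Conclusions}
When the number of blocks is very large, the optimal normalized completion time of
consensus over time-varying digraphs is of order $\log N$. This determines the bit
complexity of well-conditioned optimization for all small $\eps$. For nonconvex
problems the dependence on the network can be removed altogether.

The upper bounds identify the limit and are not meant as practical algorithms. They
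use long headers, exponentially many queues and expensive local decoding. We have
not determined whether the same costs are attainable on all digraphs with a number
of blocks polynomial in $N$. We also do not claim that the dependence on $\kappa$,
or the bound in Theorem~\ref{thm:opt}(i), is optimal.

\appendix
\noindent\textbf{Structure of the proof:}
Part~A proves the combinatorial Proposition~\ref{prop:sinks}. Part~B derives
Theorem~\ref{thm:sum} from it, and Part~C derives Proposition~\ref{prop:avg}. Part~D
bounds the tracking error and proves a descent inequality, from which Part~E obtains
Theorem~\ref{thm:opt}. Parts~F and G prove the lower bounds and do not use the
others.

\subsection{Choice of the Sinks: Proof of Proposition~\ref{prop:sinks}}
Let $k=|S|$. Form a flow network on $V\cup\{0\}$ with source $0$. It has an arc
$(0,v)$ of capacity $1$ for each $v\in S$, and an arc $(i,j)$ of capacity $32P_{ij}$
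for all distinct $i,j\in V$. The capacity entering a set $Z\subseteq V$ is
\[
c(Z)=|S\cap Z|+32P(V\setminus Z).
\]
By the max-flow min-cut theorem, the largest flow into a set $A\subseteq V$ has value
$\nu(A)=\min_{Z\supseteq A}c(Z)\le k$.

Among the sets containing the root, choose $A$ to maximize $\nu(A)-4|A|$. Comparing
with $\{1\}$ and with $A\cup\{w\}$ gives
\begin{equation}\label{eq:greedy}
|A|-1\le k/4,\qquad \nu(A\cup\{w\})\le\nu(A)+4\quad(w\notin A).
\end{equation}
Fix a maximum flow $\varphi$ into $A$, of value $\nu=\nu(A)$. Let $\varphi_v$ be its
value on the arc $(0,v)$. Put $\varphi(X)=\sum_{v\in S\cap X}\varphi_v$, and let
$e=k-\nu$ be the unrouted supply.

The residual capacities
\[
c'_{0v}=1-\varphi_v,\qquad c'_{ij}=32P_{ij}-\varphi_{ij}+\varphi_{ji}
\]
are nonnegative. Flow conservation outside $A$ gives two identities. If
$Z\supseteq A$, the residual capacity entering $Z$ is $c'(Z)=c(Z)-\nu$. If
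$X\cap A=\emptyset$, the residual capacity leaving $X$ is
\begin{equation}\label{eq:resout}
\sum_{i\in X,\,j\in V\setminus X}c'_{ij}=32P(X)-\varphi(X).
\end{equation}

\noindent\textbf{Step 1 -- $e\le k/8$.}
If $A=V$, then $e=0$. If $k\le32$, then $c(Z)\ge k$ for every $Z$ containing the
root, and again $e=0$. Assume that neither case occurs.

By \eqref{eq:greedy}, each $w\notin A$ lies in some $Z\supseteq A$ with $c'(Z)\le4$.
Let $Z_1,\dots,Z_u$ be an inclusion-minimal family of such sets that covers $V$. Each
source arc enters one of them, so $e\le4u$. If $u=1$, this gives $e\le4\le k/8$.

Let $u\ge2$. By minimality, the sets $X_j=Z_j\setminus\bigcup_{j'\ne j}Z_{j'}$ are
nonempty. They are pairwise disjoint, and they avoid $A$. Consider an arc that leaves
$X_j$. Its head lies in some $Z_{j'}$ with $j'\ne j$, and its tail does not, so the arc
enters $Z_{j'}$. The source arcs and the arcs leaving the various $X_j$ are all
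distinct, and each enters a set of the family. By \eqref{eq:resout} and
$P(X_j)\ge1$,
\[
e+32u-\nu\le e+\sum_{j}\big(32P(X_j)-\varphi(X_j)\big)\le\sum_jc'(Z_j)\le4u .
\]
Hence $7e\le28u\le\nu-e$, and $e\le\nu/8\le k/8$.

\noindent\textbf{Step 2 -- The set $R$.}
Let $R=(A\setminus\{1\})\cup\{v\in S:\varphi_v<1/2\}$. Then
$|R|\le k/4+2e\le k/2$. If $X$ avoids $R\cup\{1\}$, the nonnegativity of
\eqref{eq:resout} gives
\[
|S\cap X|\le2\varphi(X)\le64P(X).
\]
Apply this to $X=\{i:Q_i>\lambda\}$ and integrate over $\lambda>0$. The result is
\eqref{eq:sinks}.\hfill$\square$

\subsection{Analysis of the Summation Protocol: Proof of Theorem~\ref{thm:sum}}
Transfers preserve the sum of the stored elements of each block, so the result is
exact. It remains to bound the time.

\begin{lemma}\label{lem:stage}
A Halving Stage whose pool has $B_S$ blocks takes at most $130B_S+O(N^82^N)$
iterations in expectation. Afterwards each of these blocks has at most $|S|/2$
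holders.
\end{lemma}
\begin{proof}
At the Clean-up every block has a label $(a,R)$. After it, the holder set of the block
is contained in $R$. This proves the second claim. For the first, we use the Lyapunov
function
\[
\Phi\triangleq\sum_{a,R,i}(Q_i^{a,R})^2,
\]
which starts at zero. We charge a transfer to the iteration of its broadcast. This is
legitimate because the queues of a lane are not touched again before the transfer is
carried out.

An admission with label $(a,R)$ raises $\Phi$ by
\[
\sum_{v\in S\setminus R}(2Q_v^{a,R}+1)\le256N^2+N\le257N^2 .
\]

Consider next an iteration that reaches the Selection. Then
$\sum_{v\in S}Q_v^{a,R}\ge128N^2$ for all $R\in\mathcal R_S$. Take any distribution on
spanning trees directed toward the root, and let $P_{ij}$ be the probability that $j$
is the parent of $i$. Every such tree has an edge leaving each nonempty
$X\subseteq V\setminus\{1\}$, so $P(X)\ge1$. Proposition~\ref{prop:sinks} supplies
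$R\in\mathcal R_S$ with $\E_{\mathcal T}D^a(R,\mathcal T)\ge2N^2$. By the minimax
theorem for finite games, the distribution $\pi$ of the Selection satisfies
\begin{equation}\label{eq:minimax}
\E_{R\sim\pi}D^a(R,\mathcal T)\ge2N^2\qquad\text{for every }\mathcal T .
\end{equation}

Let $R$ be the set drawn, and write $Q=Q^{a,R}$. Let $\alpha_i$ and
$\beta_i\in\{0,1\}$ count the transfers into and out of $i$. For $i\notin R\cup\{1\}$
the new value of $Q_i$ lies between $0$ and $Q_i+\alpha_i-\beta_i$. (It falls below the
latter when elements of the same block meet.) As $Q$ vanishes on $R\cup\{1\}$, the
change of $\Phi$ is at most
\[
2\sum_iQ_i(\alpha_i-\beta_i)+\sum_i(\alpha_i^2+\beta_i^2)
\le-2D^a(R,\mathcal T^t)+2N^2 .
\]
The tree $\mathcal T^t$ does not depend on the draw of $R$. By \eqref{eq:minimax}, the
conditional expectation of this change is at most $-2N^2$.

Let $\tau$ be the number of iterations before the Clean-up, and let
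$\Phi_{\mathrm{end}}$ be the value of $\Phi$ at that point. There are at most $B_S$
admissions. Sum the changes over the first $\min\{\tau,u\}$ iterations and let
$u\to\infty$. Monotone convergence and Fatou's lemma give
\[
\E\,\Phi_{\mathrm{end}}+2N^2\,\E\,\tau\le257N^2B_S .
\]
In particular, $\E\,\tau\le129B_S$.

There are at most $N^22^N$ queues. So the number of unfinished blocks is at most
$\sum Q_i^{a,R}\le(N^22^N\Phi_{\mathrm{end}})^{1/2}$. Each of them has fewer than $N$
holders and is cleared in at most $N^2$ iterations. By Jensen's inequality, the
expected length of the Clean-up is at most
\[
N+(257N^82^NB_S)^{1/2}\le N+B_S+65N^82^N.\qedhere
\]
\end{proof}

A block takes part in at most $\log(2k)$ stages, and there are fewer than $2^N$ stages.
So the root obtains the sum in expected time $130B\log(2k)+O(N^84^N)$.

For the dissemination we recall the argument of \cite{Haeupler}. The root writes the
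$B$ blocks as bit strings. At each iteration, every agent broadcasts the XOR of a
uniformly random subset of the strings it has, chosen with the shared random bits.
Each string thus has a coefficient vector in $\mathbb F_2^B$.

Fix a nonzero $w\in\mathbb F_2^B$. Mark the agents that have a coefficient vector not
orthogonal to $w$. The root is marked. While some agent is unmarked, an edge leads from
a marked agent to an unmarked one, and its head becomes marked with probability at
least $1/2$. Once all agents are marked for all $w$, they all have full rank. The
probability that this has not happened after $t$ iterations is at most
\[
2^B\Pr\{\mathrm{Bin}(t,1/2)\le N\}\le2^{B+N}(3/4)^t .
\]
The expected time is therefore at most $3(B+N)+4$. After $N$ more iterations, all agents
know the relevant graphs. They can then compute the coefficient vectors, see that all
ranks are full, and decode. Adding the two phases proves the theorem.\hfill$\square$

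\subsection{Analysis of the Averaging Routine: Proof of Proposition~\ref{prop:avg}}
Rounding changes the sample mean by at most $\eta\rho/2$. The sampling error is zero if
$k=N$. Otherwise its root mean square is at most $\rho/\sqrt k\le\eta\rho/2$. This gives
the error bound.

For the cost, put $z_i=\sqrt m\,\tilde v_i/(\eta\rho)\in\Z^m$. Then
$\|z_i\|_1\le m/\eta+m/2\le2m/\eta$. With $\lambda=\lceil2k/\eta\rceil$, the sum of the
$z_i$ over the sample lies in
\[
\mathcal Z_\lambda\triangleq\{z\in\Z^m:\|z\|_1\le\lambda m\}.
\]
Differences of points of $\mathcal Z_\lambda$ lie in $\mathcal Z_{2\lambda}$, and
\[
|\mathcal Z_{2\lambda}|\le e^m\Big(\sum_{u\in\Z}e^{-|u|/(2\lambda)}\Big)^m
\le\big(e(1+4\lambda)\big)^m\le(14\lambda)^m .
\]
Choose a prime $p$ with $(14\lambda)^m<p\le2(14\lambda)^m$. Since $p>2\lambda m$, every
nonzero point of $\mathcal Z_{2\lambda}$ is nonzero modulo $p$. It is orthogonal to a
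uniform vector of $\Z_p^m$ with probability $1/p$. By a union bound, there is
$c\in\Z_p^m$ such that $z\mapsto c^\top z\bmod p$ is injective on $\mathcal Z_\lambda$.
Fix such a $c$ publicly.

An agent $i$ that was drawn $n_i\ge1$ times computes the integer $n_ic^\top z_i\bmod p$.
This integer has $O(m\log(1/\eta))$ bits. The agent cuts it into digits of
$\lfloor b/4\rfloor$ bits, which gives $O(m\log(1/\eta)/b)$ blocks. These are summed in
$\Gamma=\Z_{2^{\lfloor b/2\rfloor}}$. There is no overflow, because
$N\le2^{\lfloor b/4\rfloor}$. From the digit sums every agent recovers the hash of
$\sum_in_iz_i$, and hence this vector and $\hat v$.

By Theorem~\ref{thm:sum}, the cost is $O(\log(1/\eta)\log(2k)+bN^84^N/m)$. The last term
is at most one by Assumption~\ref{ass:big}, and $\log(2k)=O(\log\min\{N,1/\eta\})$.
\hfill$\square$

\subsection{Tracking Error and Descent Property}
Consider one run, with $\theta$ as in Section~\ref{sec:alg}. Put
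\[
e^n=y^n-\nabla F(x^n),\qquad\Delta^n=x^{n+1}-x^n,\qquad\delta^n=U(x^n)-U^*,
\]
\[
\mathcal D=\sum_{n<K}\theta^{-n}\,\E\|\Delta^n\|^2,\qquad
\sigma=\sum_{n<K}\theta^{-n}.
\]

\begin{lemma}\label{lem:track}
We have
\[
\sum_{n<K}\theta^{-n}\E\|e^n\|^2\le2\sigma\,\E\|e^0\|^2+L^2\mathcal D .
\]
The cost of the run is $O\big(K+K^2\log^2(1/\theta)\big)$.
\end{lemma}
\begin{proof}
Let $\xi^j$ be the error of the call to $\Avg$ at step $j\ge1$, so that
$e^j=e^{j^-}+\xi^j$. Write $s=s(j)$. Proposition~\ref{prop:avg}, applied conditionally on
the past, gives
\begin{equation}\label{eq:xi}
\E\|\xi^j\|^2\le\eta_s^2L^2\,\E\|x^j-x^{j-s}\|^2
\le\eta_s^2L^2s\sum_{u=j-s}^{j-1}\E\|\Delta^u\|^2 .
\end{equation}

Let $I_n$ be the set of positive terms of the sequence $n,n^-,(n^-)^-,\dots$. Then
$e^n=e^0+\sum_{j\in I_n}\xi^j$. The numbers $s(j)$, $j\in I_n$, are distinct powers of
two, so their reciprocals add up to at most $2$. By the Cauchy--Schwarz inequality,
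\begin{equation}\label{eq:en}
\|e^n\|^2\le2\|e^0\|^2+4\sum_{j\in I_n}s(j)\|\xi^j\|^2 .
\end{equation}

If $j\in I_n$ and $s(j)=s$, then $j\le n<j+s$. So $j$ appears for at most $s$ values of
$n$. For these $n$, and for $u$ as in \eqref{eq:xi}, we have
$\theta^{-n}\le\theta^{-2s}\theta^{-u}$. For fixed $s$, the intervals $[j-s,j)$ with
$s(j)=s$ are disjoint. Multiply \eqref{eq:en} by $\theta^{-n}$, take expectations and sum
over $n<K$. The last term contributes at most
\[
4L^2\mathcal D\sum_{s=1,2,4,\dots}s^3\eta_s^2\theta^{-2s}
=\frac49L^2\mathcal D\sum_{s=1,2,4,\dots}\frac1s\le L^2\mathcal D .
\]

For each power of two $s\le K$, at most $K/s$ calls use the accuracy $\eta_s$. Each costs
$O(\log^2(1/\eta_s))=O(\log^2(2s)+s^2\log^2(1/\theta))$. Summing over $s$ gives the bound
on the cost.
\end{proof}

\begin{lemma}\label{lem:descent}
In both the nonconvex and the strongly convex case,
\begin{equation}\label{eq:descent}
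\theta^{1-K}\,\E\,\delta^K+\frac L4\mathcal D
\le\theta\,\E\,\delta^0+\frac{\sigma}{2L}\E\|e^0\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The objective in \eqref{eq:prox} is $2L$-strongly convex. Hence, for $z\in\KK$,
\[
r(x^{n+1})\le r(z)+(y^n)^\top(z-x^{n+1})+L\|z-x^n\|^2-L\|\Delta^n\|^2-L\|z-x^{n+1}\|^2 .
\]
Add the inequality
$F(x^{n+1})\le F(x^n)+\nabla F(x^n)^\top\Delta^n+\frac L2\|\Delta^n\|^2$, and use
$(e^n)^\top w-L\|w\|^2\le\|e^n\|^2/(4L)$ with $w=z-x^{n+1}$. This yields
\[
U(x^{n+1})\le\Big[F(x^n)+\nabla F(x^n)^\top(z-x^n)+r(z)+L\|z-x^n\|^2\Big]
-\frac L2\|\Delta^n\|^2+\frac{\|e^n\|^2}{4L}.
\]

In the nonconvex case take $z=x^n$. The bracket is then $U(x^n)$. In the strongly convex
case let $x^*$ be the minimizer, and take $z=x^n+\alpha(x^*-x^n)$ with
$\alpha=1-\theta=\mu/(3L)$. The bracket is at most $U(z)+L\alpha^2\|x^n-x^*\|^2$, which is
at most
\[
(1-\alpha)U(x^n)+\alpha U^*+\alpha\Big(L\alpha-\frac\mu2(1-\alpha)\Big)\|x^n-x^*\|^2 .
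\]
The last term is nonpositive because $\alpha\le1/3$. So in both cases
\[
\delta^{n+1}\le\theta\delta^n-\frac L2\|\Delta^n\|^2+\frac{\|e^n\|^2}{4L}.
\]
Multiply by $\theta^{-n}$, take expectations, sum over $n<K$, and apply
Lemma~\ref{lem:track}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
\noindent\textbf{Nonconvex problems.}
Take $K=\lceil124/\eps\rceil$ and
$y^0=\Avg(\{\nabla f_i(x^0)\};\sqrt{L\Lambda},K^{-1/2})$. Then
$\E\|e^0\|^2\le L\Lambda/K$ and $\sigma=K$. Lemmas~\ref{lem:descent} and
\ref{lem:track} give
\[
L^2\mathcal D\le6L\Lambda,\qquad\sum_{n<K}\E\|e^n\|^2\le8L\Lambda .
\]
By \eqref{eq:prox}, the vector $-y^n-2L\Delta^n$ belongs to
$\partial(r+\iota_\KK)(x^{n+1})$. Hence $J(x^{n+1})\le3L\|\Delta^n\|+\|e^n\|$, and
\[
\sum_{n<K}\E\,J(x^{n+1})^2\le18\cdot6L\Lambda+2\cdot8L\Lambda=124L\Lambda .
\]
A uniformly chosen point among $x^1,\dots,x^K$ satisfies \eqref{eq:nc}. The cost is
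$O(\log^2K+K)=O(1/\eps)$.

\smallskip\noindent\textbf{Strongly convex problems.}
Given $\zeta\in(0,1/2]$, let $K$ be the least integer with $\theta^K\le\zeta$. Since
$\theta^{K-1}\sigma\le1/(1-\theta)=3\kappa$, inequality \eqref{eq:descent} gives
\begin{equation}\label{eq:run}
\E\,\delta^K\le\zeta\,\E\,\delta^0+\frac3{2\mu}\E\|e^0\|^2 .
\end{equation}
We have $K=O(\kappa\log(1/\zeta))$ and $K\log(1/\theta)\le\log(1/\zeta)+1$. By
Lemma~\ref{lem:track}, the run costs
\begin{equation}\label{eq:runcost}
O\big(\kappa\log(1/\zeta)+\log^2(1/\zeta)\big).
\end{equation}

\emph{Case $\eps\ge1/(\kappa N)$.}
Use one run, with $\zeta=\eps/2$ and
\[
y^0=\Avg\big(\{\nabla f_i(x^0)\};\sqrt{L\Lambda},\sqrt{\eps/(3\kappa)}\big).
\]
By \eqref{eq:run}, $x^K$ satisfies \eqref{eq:sc}. Since $\log^2\kappa=O(\kappa)$, the total
cost is $O(\log(1/\eps)(\kappa+\log(1/\eps)))$. In the present case
$\log(1/\eps)\le\log\kappa+\log\min\{N,1/\eps\}$, and the claim follows.

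\emph{Case $\eps<1/(\kappa N)$.}
Put $\zeta=1/(24\kappa^3N)$. We perform runs $a=0,1,\dots$, where run $a$ starts at $w^a$ and
ends at $w^{a+1}$, and $w^0=x^0$. Their initial gradient estimates are obtained by
differential quantization, as in \cite{TL}. Agent $i$ keeps a vector $g_i^a$, with
$g_i^{-1}=0$. Define the public numbers
\[
\rho_0=\sqrt{L\Lambda},\qquad\rho_{a+1}=\zeta\rho_a+L\|w^{a+1}-w^a\|.
\]
Before run $a$, the agents call $\Avg(\{v_i\};\rho_a,\zeta)$ with
$v_i=\nabla f_i(w^a)-g_i^{a-1}$, and set $g_i^a=g_i^{a-1}+\tilde v_i$. (If $\rho_a=0$, take
$\tilde v_i=0$.) By induction,
\[
\|v_i\|\le\rho_a,\qquad\|g_i^a-\nabla f_i(w^a)\|\le\zeta\rho_a .
\]
Because $4/\zeta^2\ge N$, these calls sample all agents. So everybody knows
$\frac1N\sum_ig_i^a$ exactly. This vector serves as $y^0$ in run $a$, and its error is at
most $\zeta\rho_a$.

Let $A_a=\E\,U(w^a)-U^*$, $E_a=\E\,\rho_a^2/\mu$ and $W_a=A_a+\zeta E_a$. By \eqref{eq:run}
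and the inequality $\|w-x^*\|^2\le2(U(w)-U^*)/\mu$,
\[
A_{a+1}\le\zeta A_a+\tfrac32\zeta^2E_a\le\tfrac32\zeta W_a,\qquad
E_{a+1}\le2\zeta^2E_a+8\kappa^2(A_{a+1}+A_a).
\]
Therefore
\[
W_{a+1}\le\big(\tfrac32+2+20\kappa^2\big)\zeta W_a\le\frac{W_a}{\kappa N}.
\]
Also $W_0\le\Lambda+\zeta\kappa\Lambda\le2\Lambda$. So \eqref{eq:sc} holds after
$O(\log(1/\eps)/\log(\kappa N))$ runs. By \eqref{eq:runcost} and Proposition~\ref{prop:avg},
each run with its initial call costs $O(\log(\kappa N)(\kappa+\log N))$. The product of these
two bounds is $O(\log(1/\eps)(\kappa+\log N))$, as claimed.\hfill$\square$

\subsection{The Entropy Recursion}
Take $2^h$ disjoint nonempty \emph{groups} of agents, leaving at least one agent outside all
groups. Fix one outside agent as the \emph{observer}. Place the groups at the leaves of a
complete binary tree of height $h$. A \emph{cluster} is the union of the groups below a node
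of this tree.

At each iteration, toss an independent fair coin at every internal node. List the agents of a
cluster recursively. A group is listed in a fixed order. A larger cluster is listed by
concatenating the lists of its two children, in the order given by its coin. The ring $\GG^t$
follows the list of the top cluster, then visits the outside agents in a fixed order, and
closes up. Every cluster is an arc of every ring.

Let $G$ be a finite abelian group, and put $\beta=\log|G|$. Each group of agents receives an
independent uniform element of $G$, known to all its members. The outside agents have fixed
data. Let $\Sigma$ be the sum of the $2^h$ elements.

Let $\omega$ consist of all the coins and all random bits of the protocol. It is independent of
the inputs. \emph{All entropies below are conditional on $\omega$.} For fixed $\omega$, every
message is a function of the inputs.

\begin{lemma}\label{lem:entropy}
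Let $\mathcal O$ be everything that the observer receives in the first $t_0$ iterations. If
$H(\Sigma\mid\mathcal O)\le\beta/4$, then $t_0b\ge h\beta/8$.
\end{lemma}
\begin{proof}
For a cluster $C$, let $X_{-C}$ be the inputs of the groups outside $C$. Let $Y_C^t$ be the
pair of messages sent at iteration $t$ by the first and the last agent in the current list of
$C$. Write $Y_C^{<t}$ for the pairs before iteration $t$, and $Y_C=Y_C^{<t_0}$. Define
\[
g(C)\triangleq H(Y_C\mid X_{-C}).
\]
Only the two ends of an arc are heard outside it. By induction on $t$, this gives the following
fact.
\begin{quote}
$(*)$ For fixed $\omega$, the pair $(X_{-C},Y_C^{<t})$ determines all messages received
outside $C$ before iteration $t$, and all messages sent outside $C$ up to and including
iteration $t$.
\end{quote}
Let $C$ have children $C_1$ and $C_2$, and put $Z^t=(Y^t_{C_1},Y^t_{C_2})$ and $Z=Z^{<t_0}$.

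\smallskip\noindent\textbf{Step 1 -- The entropies of the children add.}
By $(*)$ for $C_1$, the pair $(Z^{<t},X_{-C})$ is a function of $(Y_{C_1}^{<t},X_{-C_1})$. By
$(*)$ for $C_2$, the triple $(Z^{<t},Y^t_{C_1},X_{-C})$ is a function of
$(Y_{C_2}^{<t},X_{-C_2})$. The chain rule gives
\[
H(Z^t\mid Z^{<t},X_{-C})\ge H(Y^t_{C_1}\mid Y^{<t}_{C_1},X_{-C_1})
+H(Y^t_{C_2}\mid Y^{<t}_{C_2},X_{-C_2}).
\]
Summing over $t<t_0$, we obtain
\begin{equation}\label{eq:step1}
g(C_1)+g(C_2)\le H(Z\mid X_{-C})\le\beta+H(Z\mid X_{-C},\Sigma).
\end{equation}

\noindent\textbf{Step 2 -- Half of the residual entropy leaks.}
Let $\widetilde Y_C^t$ be the pair that would play the role of $Y_C^t$ if the coin of $C$ at
iteration $t$ were reversed. If $C_1$ precedes $C_2$, then $Y_C^t$ comes from the first agent of
$C_1$ and the last of $C_2$, while $\widetilde Y_C^t$ comes from the first agent of $C_2$ and
the last of $C_1$. The other order is symmetric. So $Z^t$ is a rearrangement of
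$(Y_C^t,\widetilde Y_C^t)$. Since $Z^{<t}$ determines $Y_C^{<t}$,
\[
H(Z^t\mid Z^{<t},X_{-C},\Sigma)\le H(Y_C^t\mid Y_C^{<t},X_{-C},\Sigma)
+H(\widetilde Y_C^t\mid Y_C^{<t},X_{-C},\Sigma).
\]

Reversing this one coin preserves the law of $\omega$. The messages of iterations up to and
including $t$ are chosen without knowledge of $\GG^t$, so they remain the same functions of the
inputs. Thus the reversal leaves $Y_C^{<t}$ unchanged and exchanges $Y_C^t$ with
$\widetilde Y_C^t$. The two terms on the right are averages over $\omega$, and are therefore
equal. Summing over $t<t_0$ gives
\begin{equation}\label{eq:step2}
H(Z\mid X_{-C},\Sigma)\le2H(Y_C\mid X_{-C},\Sigma).
\end{equation}

\noindent\textbf{Step 3 -- The sum must also get out.}
Given $X_{-C}$, the element $\Sigma$ is uniform on $G$. By $(*)$, $\mathcal O$ is a function of
$(Y_C,X_{-C})$. So $I(\Sigma;Y_C\mid X_{-C})\ge3\beta/4$, that is,
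\begin{equation}\label{eq:step3}
H(Y_C\mid X_{-C},\Sigma)\le g(C)-3\beta/4 .
\end{equation}

Combining \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} yields
\[
g(C)\ge\frac{g(C_1)+g(C_2)}2+\frac\beta4 .
\]
As $g\ge0$ at the leaves, the top cluster has $g\ge h\beta/4$. Its transcript $Y_C$ has $2t_0b$
bits, so $2t_0b\ge h\beta/4$.
\end{proof}

The proof allows each message to depend on all earlier graphs, as Theorem~\ref{thm:lower}
requires.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\tau=\sup\E[\tend]$, which we may assume finite. The guarantees of the protocol hold for
each input and each sequence of rings. They therefore hold on average over the random inputs and
rings of Part~F.

\smallskip\noindent\textbf{Summation.}
Let $h=\lfloor\log\min\{k,N-1\}\rfloor$. Use $2^h$ of the $k$ agents as groups of size one, and
give the others the input zero. Take $G=\Gamma^B$ and $t_0=\lfloor4\tau\rfloor$.

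By Markov's inequality, the observer has output $\Sigma$ within $t_0$ iterations with probability
at least $3/4$. Whether it has done so is determined by $\mathcal O$ and $\omega$. Hence
$H(\Sigma\mid\mathcal O)\le\beta/4$. Lemma~\ref{lem:entropy} gives
$4\tau b\ge hB\log|\Gamma|/8$, which is (i).

\smallskip\noindent\textbf{Optimization.}
Put
\[
q=\big\lfloor(2^{12}\eps)^{-1/4}\big\rfloor\ge2,\qquad
h=\big\lfloor\log\min\{q,N-1\}\big\rfloor\ge1,\qquad k=2^h .
\]
Use $k$ groups of $n=\lfloor(N-1)/k\rfloor$ agents each. Then $kn<N\le2kn$. Take $G=\Z_q^m$, with
representatives in $\{0,\dots,q-1\}^m$.

Let $u_i$ be the input of the group of agent $i$, and let $u_i=0$ for the outside agents. Set
\[
f_i(x)=\tfrac12\|x-u_i\|^2,\qquad r=0,\qquad\KK=\R^m,\qquad x^0=0 .
\]
Assumption~\ref{ass:problem} holds with $L=\mu=1$ and $\Lambda=q^2m$. Any other values of $L$ and
$\Lambda$ are obtained by rescaling $x$ and $U$, and these problems are admissible for every
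$\kappa\ge1$.

Let $z\in\Z^m$ be the integer sum of the $k$ inputs, so that $\Sigma=z\bmod q$. The minimizer is
$x^*=(n/N)z$, and $U(x)-U^*=\frac12\|x-x^*\|^2$. By \eqref{eq:sc}, the output $\hat x$ of the
observer satisfies
\[
\E\,\|(N/n)\hat x-z\|^2\le8k^2q^2\eps m\le8q^4\eps m\le m/512 .
\]
Round each coordinate of $(N/n)\hat x$ to a nearest integer. A wrong coordinate has squared error
at least $1/4$. So the expected fraction of wrong coordinates is at most $1/128$.

Take $t_0=\lfloor128\tau\rfloor$. The observer has no output within $t_0$ iterations with
probability at most $1/128$. Thus $\mathcal O$ and $\omega$ determine an estimate of $\Sigma$ whose
expected fraction of wrong coordinates is at most $1/64$. Apply Fano's inequality to each
coordinate, and use the concavity of the binary entropy $H_2$. Since $H_2(1/64)<1/8$ and $q\ge2$,
\[
H(\Sigma\mid\mathcal O)\le m\Big(H_2(1/64)+\frac{\log q}{64}\Big)\le\frac{m\log q}4=\frac\beta4 .
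\]
Lemma~\ref{lem:entropy} now gives
\[
\frac{b\tau}m\ge\frac{h\log q}{1024}.
\]
For $\eps\le2^{-16}$ and $N\ge3$, we have $\log q=\Omega(\log(1/\eps))$ and
$h=\Omega(\log\min\{N,1/\eps\})$. This proves (ii). Together with Theorem~\ref{thm:opt}(ii), it
also proves Corollary~\ref{cor:law}.\hfill$\square$

\end{document}
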